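# On the Expressivity of Rank Operators Without Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear algebra captures long-range properties of a graph in a single step, which is why rank operators are added to logics and persistent homology is added to graph neural networks. It has been an open problem whether such steps can replace iteration, that is, whether first-order logic with rank operators is as expressive as fixed-point logic with rank operators. We prove, without complexity assumptions, that it is not. Alternating reachability requires nesting depth $\Omega(\log n/m)$ for linear-algebraic operators of arity $m$, even if they may use all fields and the integers at once. We also show that the nesting hierarchy of rank operators is strict at every level. As a consequence, no bounded number of persistent homology layers, of any fixed order, is as expressive as colour refinement.

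## 1 Introduction

Rank logics were introduced by Dawar, Grohe, Holm and Laubner [8] to overcome the limits of counting logic exposed by Cai, Fürer and Immerman [3]. They come in two forms. *First-order rank logic* (FOR) can compute the rank of any definable matrix over a prime field. *Fixed-point rank logic* (FPR) can iterate as well. Rank operators already perform several tasks that otherwise need iteration, such as deciding connectivity. This raises the question of whether the fixed-point operator is needed at all.

The question goes back to the work that introduced these logics and their games [8, 9, 14], and alternating reachability is the natural candidate for a separation. To our knowledge it has remained open. On ordered structures, rank modulo $p$ captures $\mathrm{Mod}_p\mathrm{L}$ [8], so a separation there would separate this class from polynomial time. On unordered structures, the strongest lower bounds [6, 13, 17] also hold for the fixed-point logics, so they do not tell the two apart.

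Our starting point is the analysis of persistent homology by Ballester and Rieck [1]. They treat homology as an operation applied to an *equivariant filtration* and compare it with the Weisfeiler–Leman hierarchy. Two features of their analysis matter here. First, their filtration matching $k$-FWL contains the outcome of a complete run of $k$-FWL. Asking whether this run can be avoided is the graph-learning form of the question above. Second, they obtain equal persistence diagrams from an isomorphism of filtered chain complexes, which is induced by a vertex permutation. The proof of Theorem 3 has a similar step, with invertible *linear combinations* of permutations. Such a combination can identify the chain complexes of two graphs that are not isomorphic.

**Contributions.** We prove three results.

1. Alternating reachability is not definable in FOR, so FOR is strictly weaker than FPR. The lower bound holds for all linear-algebraic operators and on graphs of bounded degree (Theorem 1).
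2. For every $d$, some query needs exactly $d$ nested rank operators, however large their arity. The query also dictates the order in which the primes are used (Theorem 2).
3. A network of order $k$ needs $\Omega(\log n/k)$ persistent homology layers to match 1-WL (Theorem 3).

**Guide for readers.** Section 2 defines the logics. Section 3 constructs the graphs and states their key property. Section 4 contains the results on rank logic, and Section 5 those on persistent homology. Appendix A describes the earlier ideas on which we build. All proofs are in Appendix B.

## 2 Background & Notation

Graphs are finite and undirected, and their vertices may carry labels. We write $\mathbb Z_p$ for the integers modulo $p$ and $\mathbb Z_{(p)}$ for the ring of rationals whose denominators are prime to $p$.

**Circuits.** A *circuit* is a labelled graph whose vertices are called *gates*. Every gate is labelled AND or OR and has a *layer* in $\mathbb Z_3$. A *predecessor* of a gate is a neighbour in the preceding layer. One gate is labelled Out, and some gates are *marked*. The *true* gates form the least set that contains

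- all marked gates,
- every OR gate with a true predecessor, and
- every AND gate all of whose predecessors are true.

The *circuit value problem* (CVP) asks whether the Out gate is true. This definition is a formula of least fixed-point logic (LFP). The predecessor relation is quantifier-free definable, so lower bounds for CVP apply to alternating reachability in directed graphs.

**Rank logic.** FOR extends first-order logic by a number sort with arithmetic, counting terms and *rank terms*. A rank term gives the rank over $\mathbb F_p$ of a matrix whose rows and columns are indexed by tuples of vertices and bounded numbers, and whose entries are given by a term. We use the strongest version, in which $p$ may itself be given by a term [13]. FPR adds fixed points and thus contains LFP.

**Linear-algebraic operators.** We prove our lower bounds for a larger logic, modelled on that of [7]. A *family of arity $m$* on a set $V$ is an indexed collection $(M_i)_{i\in I}$ of $0/1$ matrices with rows and columns in $V^m$. The non-empty index set may be infinite.

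**Definition 1 (Similarity).** Families $(M_i)$ and $(M_i')$ are *similar over* a commutative ring $R$ if there is an invertible matrix $S$ over $R$ with $SM_i=M_i'S$ for all $i$. They are *locally similar* if they are similar over $\mathbb Z_{(p)}$ for every prime $p$.

Locally similar families are similar over every field. If $p\neq q$ are primes, then every ring $\mathbb Z_{(\ell)}$ contains $\mathbb Z[1/p]$ or $\mathbb Z[1/q]$. Hence

$$\text{similar over }\mathbb Z[1/p]\text{ and over }\mathbb Z[1/q]\ \Longrightarrow\ \text{locally similar}.\tag{1}$$

**Definition 2 (Operators).** An *operator* $Q$ is a class of families, with a fixed arity and index set, that is closed under local similarity. It is *blind to $p$* if it is also closed under similarity over $\mathbb Z[1/p]$.

Formulas are built from atomic formulas by arbitrary, possibly infinite, Boolean combinations and by the rule

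$$Q\,\bar x\bar y\,\big(\varphi_i(\bar x,\bar y,\bar z)\big)_{i\in I}.$$

This formula holds at $\bar c$ if the matrices defined by the $\varphi_i(\bar x,\bar y,\bar c)$ form a family in $Q$. We write $\mathrm{LA}^m_r$ for the formulas whose operators have arity at most $m$ and are nested at most $r$ deep. LA is the union of these classes over all finite $m$ and $r$.

Operators can determine ranks and characteristic polynomials over every field, Smith normal forms, and the solvability of linear systems over $\mathbb Z$. They can count tuples, by taking the rational rank of a diagonal matrix. Counting and first-order quantifiers are therefore operators that are blind to every prime.

**Proposition 1.** *Every sentence of FOR is equivalent to a sentence of LA. If its rank terms are nested at most $d$ deep, then in any nested chain of operators in the translation, all but at most $d$ are blind to every prime.*

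## 3 Properties of Gadgets

Our circuits add numbers modulo one prime, convert the result, and continue modulo another prime.

**Definition 3 (Gadgets).** A *gadget* of prime *modulus* $p$ is a circuit without marks or Out label, together with OR gates $o_x$ ($x\in\mathbb Z_p$), called *outputs*, and a collection of *valid markings*. Each valid marking has a *value* in $\mathbb Z_p$. Gadgets are generated by three rules.

- **Input.** $I_p$ consists of its $p$ outputs, in layer $0$. The valid markings are the sets $\{o_x\}$, with value $x$.
- **Sum.** Let $G$ have modulus $p$. The gadget $\Sigma G$ consists of three copies of $G$, AND gates $a_{x_1x_2x_3}$ for $(x_1,x_2,x_3)\in\mathbb Z_p^3$, and $p$ new outputs. The predecessors of $a_{x_1x_2x_3}$ are the outputs $o_{x_i}$ of copy $i$, for $i=1,2,3$. The predecessors of the new output $o_x$ are the AND gates with $x_1+x_2+x_3=x$. A valid marking consists of a valid marking of each copy. Its value is the sum of their values.
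- **Conversion.** For a prime $q$, the gadget $C_qG$ has modulus $q$. It consists of copies $G_y$ of $G$ and new outputs $o_y$, for $y\in\mathbb Z_q$. The only predecessor of $o_y$ is the output $o_0$ of $G_y$. A valid marking of value $y$ consists of a valid marking of value $0$ on $G_y$ and one of value $1$ on every other copy.

Each new gate lies in the layer after that of its predecessors.

The subscripts $x$ and $y$ only serve to describe the construction. They are not labels, so gadgets have many automorphisms.

**Proposition 2.** *Every gadget $G$ of modulus $p$ has valid markings of all values and satisfies the following.*

1. *Under a valid marking of value $t$, the output $o_x$ is true if and only if $x=t$.*
2. *There is an automorphism $\rho$ of $G$ with $\rho^p=\mathrm{id}$ and $\rho(o_x)=o_{x+1}$ that maps valid markings to valid markings.*
3. *Any two valid markings of the same value are related by an automorphism of $G$ that fixes every output.*

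A *host* of $G$ is an unmarked circuit $H$ that contains $G$ as an induced labelled subgraph, except that an output of $G$ may be labelled Out. We require that the only gates of $G$ with neighbours outside $G$ are outputs. An automorphism of $G$ that fixes the outputs thus extends to $H$ by the identity. We write $(H,\alpha)$ for $H$ with the set $\alpha$ marked.

**Definition 4 (Opacity).** A *test* for $G$ consists of a host $H$, a tuple $\bar c$ of gates outside $G$, and markings $\alpha,\beta$ of $H$ that agree outside $G$ and are valid on $G$.

- $G$ is *opaque* for a formula $\varphi(\bar z)$ if, in every test, $\varphi(\bar c)$ has the same truth value in $(H,\alpha)$ and $(H,\beta)$.
- $G$ is *$R$-opaque* for formulas $\Phi=(\varphi_i(\bar x,\bar y,\bar z))_i$ if, in every test, the families defined by $\Phi$ at $\bar c$ in $(H,\alpha)$ and $(H,\beta)$ are similar over $R$.

Every gadget is opaque for atomic formulas, and opacity is preserved by Boolean combinations. It also passes to larger gadgets.

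**Proposition 3.** *If $G$ is opaque for $\varphi$, then so are $\Sigma G$ and $C_qG$. The same holds for $R$-opacity.*

The next proposition is the core of the paper. It says that $2m$ rounds of summation modulo $p$ hide a value from one further step of linear algebra, provided that $p$ is invertible.

**Proposition 4.** *Let $G$ have modulus $p$ and be opaque for every formula in $\Phi=(\varphi_i(\bar x,\bar y,\bar z))_i$, where $|\bar x|=|\bar y|\le m$. Then $\Sigma^{2m}G$ is $\mathbb Z[1/p]$-opaque for $\Phi$.*

The similarity is a linear combination of automorphisms of the unmarked circuit. Its coefficients come from evaluating a recursive majority vote in a group ring. A single matrix entry involves too few gates to let any of the copies of $G$ that it meets influence the vote.

## 4 The Nesting Hierarchy

Fix primes $p_1,\dots,p_d$ with $p_j\ne p_{j+1}$, and a height $h\geq 1$. Define

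$$G_{1,0}=I_{p_1},\qquad G_{j,i+1}=\Sigma G_{j,i}\quad(0\le i<h),\qquad G_{j+1,0}=C_{p_{j+1}}G_{j,h}.\tag{2}$$

We turn $G_{d,h}$ into a circuit by labelling $o_0$ with Out and choosing a valid marking. The circuit is true exactly when the marking has value $0$.

Linear algebra in characteristic $p_j$ can evaluate the $j$th stage of this circuit in one step. By Proposition 4, however, it cannot evaluate the next stage as well. Alternating between the primes $2$ and $3$ gives our main result.

**Theorem 1.** *For all $m\ge1$ and $r\ge0$, there are a true circuit $A$ and a false circuit $B$ that satisfy the same sentences of $\mathrm{LA}^m_r$. They have maximum degree at most $18$ and at most $6\cdot3^{(r+1)(4m+1)}$ gates. Moreover, 1-WL distinguishes them within $(r+1)(8m+1)$ rounds.*

A sentence of arity $m$ that decides CVP on all circuits with at most $n$ gates thus has depth greater than $\log_3(n/6)/(4m+1)-1$. For fixed $m$, the last assertion of the theorem shows that the bound is tight on our circuits, up to a constant factor. Together with Proposition 1, the theorem settles the question from the introduction.

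**Corollary 1.** *Alternating reachability is not definable in FOR. Hence FOR does not contain LFP and is strictly less expressive than FPR. The same holds when both rank logics are restricted to any given set of primes.*

Theorem 1 charges equally for every operator, including ordinary quantifiers. Letting $h$ grow shows precisely which operators are needed.

**Theorem 2.** *Fix primes $p_1,\dots,p_d$ with $p_j\neq p_{j+1}$. Let $\mathcal C$ be the class of validly marked circuits $G_{d,h}$, for all $h\ge1$.*

1. *CVP on $\mathcal C$ is decided by a sentence of FOR whose rank terms are nested $d$ deep, with moduli $p_1,\dots,p_d$ from the inside out.*
2. *Every sentence of LA that decides CVP on $\mathcal C$ contains operators $Q_1,\dots,Q_d$, each in the scope of the next, such that $Q_j$ is not blind to $p_j$.*

Applying Proposition 1 once more, we obtain a strict hierarchy.

**Corollary 2.** *For every $d\ge1$, some sentence of FOR with rank terms nested $d$ deep is not equivalent to any sentence with rank terms nested at most $d-1$ deep. This holds without any restriction on arities, primes, quantifiers or counting terms.*

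## 5 Persistent Homology Layers

We now return to the setting of [1]. The following model allows each filtration to depend on the diagrams computed before it, as happens when topological layers [15] are stacked.

**Definition 5 (Persistence network).** A *persistence network* of order $k\ge2$ with $r$ layers computes colourings $\chi_0,\dots,\chi_r$ of the $k$-tuples of vertices of a labelled graph. The colour $\chi_0(\bar c)$ is the labelled isomorphism type of $\bar c$.

In layer $t$, each tuple $\bar c$ receives a filtration $f_{\bar c}$ of the complex of all vertex sets of size at most $k$, with values in $\mathbb R\cup\{\infty\}$. The value of $\{v_1,\dots,v_j\}$ is a fixed function of the $\chi_{t-1}$-colours of the $k$-tuples formed from $\bar c,v_1,\dots,v_j$. This function is arbitrary as long as it defines a filtration.

The colour $\chi_t(\bar c)$ consists of the $k$-FWL update of $\chi_{t-1}$ at $\bar c$ and the persistence diagrams of $f_{\bar c}$, in all dimensions and over all fields. The output is the multiset of $\chi_r$-colours.

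Simplices of value $\infty$ never enter the filtration. The definition therefore includes clique complexes as well as complete complexes, which are the two types considered in [1].

**Theorem 3.** *For all $k\ge2$ and $r\ge0$, there are two labelled graphs that 1-WL distinguishes, but on which every persistence network of order $k$ with $r$ layers has the same output. They have maximum degree at most $18$ and at most $6\cdot3^{(r+2)(4k+5)}$ vertices.*

Persistent homology matches $k$-FWL when the filtration is built from the stable colouring [1]. Theorem 3 shows that the iteration behind that colouring cannot be replaced by boundedly many homology computations, even if the aim is only to match 1-WL.

## 6 Discussion

Linear algebra does not subsume iteration, and each further level of nesting adds expressive power. The obstruction comes from symmetry. Our circuits have logarithmic depth and bounded fan-in, so they can be evaluated in logarithmic space once their gates are ordered. The results therefore do not separate complexity classes. Likewise, Theorem 3 does not apply to networks that break symmetry with vertex identifiers.

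Two questions remain. Our depth bound is logarithmic, and we do not know whether CVP requires polynomial depth in LA. We also do not know whether the graphs in Theorem 3 can be chosen to be trees.

## Appendix A: Extended Literature Review

Lower bounds on quantifier depth for alternating reachability go back to Immerman [16]. Etessami and Immerman [10] showed that transitive closure logic with counting cannot define tree isomorphism. Dawar and Ferreira Santos [4] separated the logic LREC from LFP using trees that add residues, and our sum gadget follows this pattern. These results do not cover rank operators.

For logics with linear algebra, Dawar and Holm [9] introduced the invertible-map game, and [7] identified the corresponding logic. First-order logic with solvability quantifiers over a single prime field, without counting, collapses to one application of the quantifier [5]. Grädel and Pakusa [13] used this normal form to separate solvability from rank in the absence of counting. They also showed that different primes yield different fixed-point logics. Lichter [17] separated FPR from polynomial time, and [6] extended this to all linear-algebraic operators over prime fields.

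Three ideas in our proofs come from earlier work. Spreading a twist by a linear combination of shifts is the idea behind Lichter's *blurring* [17]. Playing the primes $2$ and $3$ against each other defeats integer relaxations in [2, 12, 18]. The majority function in Lemma 1 is a group-ring version of the dual discriminator [11]. What we add is the recursive majority as a similarity on trees, and the nesting of primes that limits every operator to one stage.

## Appendix B: Theorems & Proofs

**Proposition 1** (FOR is contained in LA).

*Proof.* We use simultaneous induction on formulas and numerical terms. For a formula, we translate each instance obtained by fixing the values of its free number variables. For a term $\theta$, we translate each such instance of each statement $\theta=n$. The bounds on arity and depth will not depend on the fixed values.

Arithmetic, comparisons and quantification over numbers become Boolean combinations. Quantifiers over vertices and counting terms become Boolean combinations of counting operators, which are blind to every prime.

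For a rank term with entry term $\eta$, first take a disjunction over the values of its prime $p$ and of the bounds on its numerical indices. Add dummy vertex variables so that rows and columns both use $m\geq1$ of them. This only repeats rows and columns, so the rank is unchanged.

The matrix now consists of blocks of size $|V|^m\times|V|^m$, indexed by pairs $(\bar n,\bar n')$ of numerical tuples. Each block equals $\sum_e e\,M_{\bar n,\bar n',e}$, where $M_{\bar n,\bar n',e}$ is defined by $\eta=e$. A simultaneous similarity of these matrices over $\mathbb F_p$ multiplies the block matrix on both sides by invertible block-diagonal matrices. Having rank $n$ is thus expressed by one operator applied to the translations of the statements $\eta=e$. Each rank term adds one level of such operators, which proves the second assertion too. ∎

**Proposition 2** (values, rotations and automorphisms of gadgets).

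*Proof.* We use induction on the construction. The existence of valid markings of all values and assertion 1 follow directly from Definition 3. Assertions 2 and 3 are clear for $I_p$. By assertion 1, an automorphism as in assertion 2 adds $1$ to the value of a valid marking.

The group $\mathbb Z_p^3$ acts on $\Sigma G$ by automorphisms that preserve validity. The element $(g_1,g_2,g_3)$ acts on copy $i$ by $\rho^{g_i}$, adds $(g_1,g_2,g_3)$ to the subscript of each new AND gate, and adds $g_1+g_2+g_3$ to the subscript of each new output. The element $(1,0,0)$ proves assertion 2.

Given two valid markings of $\Sigma G$ with the same value, apply an element with $g_1+g_2+g_3=0$ to make their values agree on each copy. Then apply assertion 3 within the copies.

For $C_qG$, the cyclic permutation of the copies and of the new outputs proves assertion 2. Two valid markings of the same value have equal values on each copy, so assertion 3 follows by induction. ∎

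**Proposition 3** (opacity passes to larger gadgets).

*Proof.* Consider a test for $\Sigma G$ or $C_qG$. Its host is also a host of every constituent copy of $G$, and $\bar c$ avoids all these copies. The markings $\alpha$ and $\beta$ differ only within the copies and are valid on each of them.

Change $\alpha$ into $\beta$ one copy at a time. Each step is a test for $G$, because Definition 4 puts no validity condition on the marking outside the copy. The claim follows since equality of truth values and similarity over $R$ are transitive. ∎

The proof of Proposition 4 rests on the following lemma. Let $T$ be a complete ternary tree with root $\mathsf r$ and leaf set $L$. Put $\Gamma=\mathbb Z_p^L$ and $R=\mathbb Z[1/p]$. For $g\in\Gamma$ and a node $v$, let $g(v)$ be the sum of $g$ over the leaves of the subtree at $v$. We write $[g]$ for the corresponding basis element of the group ring $R[\Gamma]$.

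For a leaf $\ell$ and a proper ancestor $v$ of $\ell$, the *side trees* of $\ell$ at $v$ are the two subtrees at children of $v$ that do not contain $\ell$.

**Lemma 1.** *For every $t\in\mathbb Z_p$, there is an element $\sigma=\sum_g c_g[g]$ of $R[\Gamma]$ with the following properties.*

1. *We have $\sigma^p=1$, and $c_g=0$ unless $g(\mathsf r)=t$.*
2. *Let $U$ be a set of nodes and let $L_0\subseteq U\cap L$. Suppose that every $\ell\in L_0$ has a proper ancestor at which both side trees are disjoint from $U$. Let $f\colon\Gamma\to R$ depend only on $(g(v))_{v\in U}$ and vanish whenever $g$ is zero on $L_0$. Then $\sum_g c_gf(g)=0$.*

*Proof.* For elements $x,y,z$ of a commutative $R$-algebra with $x^p=y^p=z^p=1$, define

$$e=\frac1p\sum_{i=0}^{p-1}(yz^{-1})^i,\qquad \operatorname{maj}(x,y,z)=x(1-e)+ye.$$

Since $z^{-1}=z^{p-1}$, this is a polynomial over $R$, so it commutes with algebra homomorphisms. We have $e^2=e$ and $ye=ze$. The first identity gives

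$$\operatorname{maj}(x,y,z)^p=x^p(1-e)+y^pe=1.$$

Moreover, *if two arguments are equal, then $\operatorname{maj}$ returns their common value*. For $x=y$ this is immediate. For $y=z$ it follows from $e=1$, and for $x=z$ it follows from $ye=ze$.

For a leaf $\ell$, let $\tau_\ell\in R[\Gamma]$ be the basis element of the $\ell$th unit vector. For an inner node $v$ with children $v_1,v_2,v_3$, put

$$\tau_v=\operatorname{maj}(\tau_{v_1},\tau_{v_2},\tau_{v_3}).$$

Then $\tau_v^p=1$ for all $v$, and we set $\sigma=\tau_{\mathsf r}^{\,t}$.

Grade $R[\Gamma]$ by $\mathbb Z_p$, giving $[g]$ the degree $g(\mathsf r)$. If $x,y,z$ are homogeneous of degree $1$, then $e$ has degree $0$ and $\operatorname{maj}(x,y,z)$ has degree $1$. Thus $\sigma$ is homogeneous of degree $t$, which proves assertion 1.

For assertion 2, let $\pi\colon\Gamma\to\mathbb Z_p^U$ send $g$ to $(g(v))_{v\in U}$, and extend $\pi$ to the group rings. Write $Y_v$, for $v\in U$, for the standard generators of $R[\mathbb Z_p^U]$. For any leaf $\ell'$, the element $\pi(\tau_{\ell'})$ is the product of those $Y_v$ for which $v$ lies on the path from $\mathsf r$ to $\ell'$.

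Fix $\ell\in L_0$ and an ancestor $w$ at which both side trees avoid $U$. Let $Y$ be the product of those $Y_v$ for which $v$ lies on the path from $\mathsf r$ to $w$. Every leaf $\ell'$ of the two side trees has $\pi(\tau_{\ell'})=Y$. By the majority property, the same holds for the roots of both side trees, and hence $\pi(\tau_w)=Y$.

Now $\tau_{\mathsf r}$ is a polynomial in $\tau_w$ and the elements $\tau_{\ell'}$ with $\ell'$ outside the subtree at $w$. None of their images involves $Y_\ell$. Therefore $\pi(\sigma)$ is supported on vectors whose $\ell$th coordinate is zero. This holds for every $\ell\in L_0$.

Finally, group the terms of $\sum_gc_gf(g)$ by the value of $\pi(g)$. The function $f$ is constant on each fibre. If the $L_0$-coordinates of a fibre are all zero, then $f$ vanishes on it. On every other fibre, the coefficients $c_g$ sum to zero. ∎

**Proposition 4** ($2m$ sums hide one operator over $\mathbb Z[1/p]$).

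*Proof.* Put $G'=\Sigma^{2m}G$ and fix a test $(H,\bar c,\alpha,\beta)$ for $G'$. The construction of $G'$ follows a complete ternary tree $T$ of height $2m$. Each leaf $\ell$ carries a copy $G_\ell$ of $G$. Each inner node carries the AND gates and outputs of one application of $\Sigma$.

*The group action.* An element $g\in\Gamma$ permutes the gates of $H$ as follows.

- On $G_\ell$, it acts by $\rho^{g(\ell)}$.
- At an inner node $v$, it adds $g(v)$ to the subscript of each output.
- At an inner node with children $v_1,v_2,v_3$, it adds $(g(v_1),g(v_2),g(v_3))$ to the subscript of each AND gate.
- It fixes all gates outside $G'$.

This defines an action of $\Gamma$ that restricts to automorphisms of $G'$. The subgroup $\Gamma_0=\{g: g(\mathsf r)=0\}$ fixes the outputs of $G'$. It therefore acts by automorphisms of $H$ that fix $\bar c$. Each marking $g\alpha$ is valid on $G'$ and agrees with $\alpha$ outside $G'$. Its value is that of $\alpha$ plus $g(\mathsf r)$.

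Choose $u\in\Gamma$ such that $u\alpha$ and $\beta$ have the same value. By Proposition 2(3), the circuits $(H,u\alpha)$ and $(H,\beta)$ are isomorphic by a map that fixes $\bar c$. Their families are thus similar by a permutation matrix. It remains to compare $u\alpha$ with $\alpha$.

*The similarity.* Let $P_g$ be the permutation matrix that sends the basis vector of a tuple $\bar b$ to that of $g\bar b$. Take $\sigma=\sum_g c_g[g]$ from Lemma 1 with $t=u(\mathsf r)$, and put

$$S=\sum_g c_gP_{g-u}.$$

This is the image of $\sigma\cdot[-u]$ under a representation of $R[\Gamma]$. Hence $S^p$ is the identity, and $S$ is invertible over $R$.

Fix $\varphi\in\Phi$; the matrix $S$ does not depend on this choice. Let $M_g$ be the matrix defined by $\varphi$ at $\bar c$ in $(H,g\alpha)$. We must show that $SM_u=M_0S$.

If $c_g\ne0$, then $g-u\in\Gamma_0$ is an isomorphism from $(H,u\alpha)$ to $(H,g\alpha)$ that fixes $\bar c$. Thus $P_{g-u}M_u=M_gP_{g-u}$. It follows that the entry of $SM_u-M_0S$ at $(\bar a,\bar b)$ equals

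$$\sum_gc_gf(g),\qquad\text{where}\quad f(g)=M_g\big(\bar a,(g-u)\bar b\big)-M_0\big(\bar a,(g-u)\bar b\big).\tag{3}$$

*Vanishing of the entries.* We say that a gate in $G_\ell$ *observes* the leaf $\ell$, that an output at an inner node $v$ observes $v$, and that an AND gate at $v$ observes the three children of $v$. Gates outside $G'$ observe nothing. The image of a gate under $g$ depends only on the values of $g$ at the nodes it observes, and the image observes the same nodes.

Let $U$ be the set of nodes observed by the entries of $\bar a$ and $\bar b$. Let $L_0\subseteq U$ be the set of leaves $\ell$ for which $G_\ell$ contains such an entry. We check the hypotheses of Lemma 1(2).

If $\ell\notin L_0$, then $G_\ell$ contains no entry of $\bar a$, $(g-u)\bar b$ or $\bar c$. Since $G$ is opaque for $\varphi$, replacing one valid marking of $G_\ell$ by another does not affect the truth of $\varphi$ at these tuples. Apply this to one such leaf at a time. It shows that the entry $M_{g'}(\bar a,(g-u)\bar b)$ depends on $g'$ only through its restriction to $L_0$. Also, $(g-u)\bar b$ depends only on $(g(v))_{v\in U}$. Hence $f$ depends only on $(g(v))_{v\in U}$, and it vanishes if $g$ is zero on $L_0$.

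Now let $\ell\in L_0$. This leaf has $2m$ proper ancestors. The nodes observed by one gate form a single node or a set of siblings, so they meet the side trees of $\ell$ at no more than one ancestor. The tuples $\bar a,\bar b$ have at most $2m$ entries in total, and one of them observes only $\ell$, which lies in no side tree. Hence there is an ancestor at which both side trees avoid $U$.

By Lemma 1(2), the sum in (3) is zero. ∎

**Theorem 1** (circuit value needs logarithmic depth).

*Proof.* Use the sequence (2) with $d=r+1$, $h=4m$, and primes alternating between $2$ and $3$. By Proposition 3, either kind of opacity passes from a member of the sequence to all later members. We show by induction on $s\le r$ that $G_{s+1,2m}$ is opaque for every formula of $\mathrm{LA}^m_s$.

The case $s=0$ concerns only Boolean combinations of atomic formulas. For $s\ge1$, it suffices to treat a formula $Q\,\bar x\bar y\,\Phi$ whose subformulas $\Phi$ lie in $\mathrm{LA}^m_{s-1}$. By induction, $G_{s,2m}$ is opaque for every formula in $\Phi$, and hence so is $G_{s+1,0}$. Proposition 4 gives two conclusions:

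- $G_{s,4m}$ is $\mathbb Z[1/p_s]$-opaque for $\Phi$;
- $G_{s+1,2m}$ is $\mathbb Z[1/p_{s+1}]$-opaque for $\Phi$.

The gadget $G_{s+1,2m}$ thus has both properties. By (1), the two families in any test are locally similar, so $Q$ contains both or neither. This completes the induction.

Let $A$ and $B$ be the circuit $G_{d,h}$ with valid markings of values $0$ and $1$, respectively. Then $A$ is true and $B$ is false. The gadget $G_{d,h}$, with $o_0$ labelled Out, is its own host, so $A$ and $B$ satisfy the same sentences of $\mathrm{LA}^m_r$.

An OR gate has at most $9$ predecessors and $9$ successors, and an AND gate has degree $4$. Each step of (2) turns $N$ gates into at most $3N+30$, so $N+15$ at most triples. There are $d(h+1)-1$ steps, starting from $N\le3$. The number of gates is therefore at most $6\cdot3^{d(h+1)}$.

Finally, the 1-WL colour of a gate after $t$ rounds determines whether the gate is shown to be true within $t$ steps of evaluation. The Out gate is the only gate with its label, and its evaluation is complete after at most $d(2h+1)$ steps. Hence 1-WL distinguishes $A$ from $B$ within $(r+1)(8m+1)$ rounds. ∎

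**Theorem 2** (the primes must be used in order).

*Proof of assertion 1.* Every OR gate is an output $o_x$ of exactly one constituent gadget $F$. Define its *modulus* to be that of $F$, and its *offset* to be $x$ minus the value of the marking on $F$. The gate is true exactly when its offset is zero.

An AND gate belongs to a sum of modulus $p$ exactly when its successor has $p^2$ predecessors, which is a first-order property. For such a gate $a$, with successor $w$ and predecessors $w_1,w_2,w_3$, put

$$b_a=\mathbf 1_w-\mathbf 1_{w_1}-\mathbf 1_{w_2}-\mathbf 1_{w_3}\in\mathbb F_p^V.$$

For a set $X$ of OR gates, let $\mathrm{cl}_p(X)$ consist of the OR gates $z$ such that $\mathbf 1_z$ lies in the span of these vectors $b_a$ and the vectors $\mathbf 1_w$ with $w\in X$. Let $\mathrm{cl}_p^+(X)$ contain, in addition, every OR gate with a predecessor in $\mathrm{cl}_p(X)$. Membership in a span is a comparison of two ranks. Hence $\mathrm{cl}^+_p(X)$ is definable from $X$ with one level of rank terms modulo $p$.

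Suppose that all gates in $X$ are true. Define $\xi\colon V\to\mathbb F_p$ to be the offset on OR gates of modulus $p$. On all other gates, let it be $0$ if the gate is true and $1$ otherwise. The corresponding linear functional vanishes on all the spanning vectors, and $\xi$ is non-zero at every false OR gate. Thus all gates in $\mathrm{cl}_p(X)$, and hence in $\mathrm{cl}_p^+(X)$, are true.

Let $X_0$ be the set of marked gates and put $X_j=\mathrm{cl}^+_{p_j}(X_{j-1})$. Suppose that $X_{j-1}$ contains the true output of every copy of $G_{j,0}$, as it does for $j=1$. The vectors $b_a$ show, by induction on $i$, that $\mathrm{cl}_{p_j}(X_{j-1})$ contains the true output of every copy of $G_{j,i}$. If $j<d$, then $X_j$ also contains the true output of every copy of $G_{j+1,0}$. It follows that the Out gate is true if and only if it lies in $X_d$.

*Proof of assertion 2.* A *chain of length $j$* in a formula is a sequence of operators $Q_1,\dots,Q_j$, each in the scope of the next, such that $Q_i$ is not blind to $p_i$. We prove the following claim by induction on $r$.

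> Let $0\le j<d$ and $2mr\le h$. If $\varphi\in\mathrm{LA}^m_r$ has no chain of length $j+1$, then $G_{j+1,2mr}$ is opaque for $\varphi$.

As before, it suffices to treat $r\geq1$ and $\varphi=Q\,\bar x\bar y\,\Phi$.

Suppose first that $Q$ is blind to $p_{j+1}$. By induction, $G_{j+1,2m(r-1)}$ is opaque for every formula in $\Phi$. By Proposition 4, $G_{j+1,2mr}$ is $\mathbb Z[1/p_{j+1}]$-opaque for $\Phi$, and so it is opaque for $\varphi$.

Suppose now that $Q$ is not blind to $p_{j+1}$. Then $j\ge1$, and no formula in $\Phi$ has a chain of length $j$, since otherwise $Q$ would complete a chain of length $j+1$. By induction, $G_{j,2m(r-1)}$ is opaque for every formula in $\Phi$, and hence so is $G_{j+1,0}$. By Proposition 4, $G_{j,2mr}$ is $\mathbb Z[1/p_j]$-opaque and $G_{j+1,2m}$ is $\mathbb Z[1/p_{j+1}]$-opaque for $\Phi$. Both properties pass to $G_{j+1,2mr}$, which is then opaque for $\varphi$ by (1). This proves the claim.

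If a sentence of $\mathrm{LA}^m_r$ has no chain of length $d$, apply the claim with $j=d-1$ and any $h\ge\max(1,2mr)$. The sentence has the same truth value on all valid markings of $G_{d,h}$, so it does not decide CVP on $\mathcal C$. ∎

**Theorem 3** (boundedly many persistence layers do not match 1-WL).

*Proof.* Fix a network. We show by induction on $t$ that every colour of $\chi_t$ is defined, uniformly over all graphs, by a formula of $\mathrm{LA}^{k+1}_t$. This is clear for $t=0$. The $k$-FWL update counts vertices that satisfy Boolean combinations of earlier colours, so it requires one further level of operators. It remains to treat the diagrams.

We use the *ordered* chain complex. Its $i$-chains have as a basis the tuples $(v_0,\dots,v_i)$, with repetitions allowed, whose entries span a simplex. Its homology is naturally isomorphic to simplicial homology [19, §13]. Our complexes have dimension below $k$, so the chain groups with $i\le k$ determine all their homology.

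Identify $V^{i+1}$ with a subset of $V^{k+1}$ by repeating the last entry. Consider the family of arity $k+1$ that consists of

- the matrices of the face maps $V^{i+1}\to V^i$ for $1\le i\le k$, extended by zero, and
- for every $i\le k$ and $a\in\mathbb R$, the diagonal matrix $D_{i,a}$ that selects the $(i+1)$-tuples spanning a simplex with $f_{\bar c}\le a$.

The face maps are defined by equalities. By induction, each $D_{i,a}$ is defined by a formula of $\mathrm{LA}^{k+1}_{t-1}$ with parameters $\bar c$.

Suppose that two such families are locally similar, and fix a field. A similarity over this field maps the image of $D_{i,a}$ isomorphically onto the image of its counterpart. These images are the chain groups of the sublevel complexes. The similarity commutes with the face maps, and hence with the boundary maps. It is the same map for all $a$, so it also commutes with inclusions. It therefore induces an isomorphism of persistence modules, and the diagrams agree.

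Given a collection of diagrams, let $Q$ be the class of families that are locally similar to the family of some filtration with those diagrams. This class is an operator. By the previous paragraph, it contains the family of $f_{\bar c}$ exactly when $f_{\bar c}$ has the given diagrams. This completes the induction.

Counting the tuples of each final colour takes one more operator. The output of the network is thus determined by the sentences of $\mathrm{LA}^{k+1}_{r+1}$. Theorem 1, with arity $k+1$ and depth $r+1$, provides the required graphs. ∎
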